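\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage{geometry}
\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}

\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\tr}{tr}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\BE}{\mathbb{E}}
\newcommand{\E}{\mathrm{e}}
\newcommand{\D}{\mathrm{d}}
\newcommand{\ii}{\mathrm{i}}

\title{A Weyl law for the logarithmic energy distance of functional data}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Under the null hypothesis, the empirical logarithmic energy distance has a limit
of the form $\sum_\ell\lambda_\ell(Z_\ell^2-1)$, with weights that depend on the
unknown distribution of the data. We ask how much of this distribution is visible
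in the small weights when the data are infinite-dimensional. If the principal
component scores are independent and, after standardization, identically
distributed, and if their standard deviations are regularly varying with index
$-\beta<-1/2$, we prove that $\lambda_\ell\sim\beta/(\ell\log\ell)$. The law of
the scores is arbitrary and may be discrete. The formula persists under every
change of measure whose density has moments of all orders, and it therefore covers
Brownian motion with any bounded drift. We also find the exact asymptotics for the
energy distances with exponent $\alpha\in(0,2)$, where the constant does depend on
the law of the scores. As a consequence, the limiting null distribution of the
logarithmic statistic has a triply exponential lower tail, with explicit constants.
\end{abstract}

\section{Introduction}\label{secintro}

Let $X$ and $X'$ be independent random elements of a real separable Hilbert space
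$\mathbb H$, both with distribution $P$. Put $\rho_0(r)=\log r$ and
$\rho_\alpha(r)=(r^\alpha-1)/\alpha$ for $0<\alpha<2$, and let $T_\alpha$ be the
integral operator on $L^2(P)$ with kernel
\[
K_\alpha(x,y)=\BE\rho_\alpha(\|x-X\|)+\BE\rho_\alpha(\|y-X\|)
-\rho_\alpha(\|x-y\|)-\BE\rho_\alpha(\|X-X'\|).
\]
We write $\lambda_1(\alpha)\ge\lambda_2(\alpha)\ge\cdots$ for its positive
eigenvalues, and $\lambda_\ell=\lambda_\ell(0)$. For $\alpha>0$, these numbers
govern the null distribution of the energy statistics of Sz\'ekely and Rizzo
\cite{szr}. Henze and Jim\'enez-Gamero \cite{hjg} studied the case $\alpha=0$.
They showed that the suitably scaled logarithmic energy distance between two
samples from $P$ converges in distribution to
\begin{equation}\label{eqW}
W=\sum_{\ell=1}^\infty\lambda_\ell(Z_\ell^2-1),
\end{equation}
where the $Z_\ell$ are independent and standard normal. The same weights occur for
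their logarithmic Gini covariance. In \cite{hjg} the weights are nuisance
parameters, which are bypassed by permutation. We ask how fast they decay for
functional data, and which features of $P$ determine the decay.

In finite dimensions there is a classical answer. If $P$ has a bounded density
with compact support in $\mathbb R^d$, the Weyl law for weakly singular kernels
(see Widom \cite{wid} and Birman and Solomyak \cite{bs}) gives
\begin{equation}\label{eqfinite}
\lambda_\ell\sim\frac1{d\,\ell},
\end{equation}
whatever the density. Laws of the same order are known for measures on Lipschitz
surfaces and rectifiable sets \cite{rs,roz} and for the Liouville measure
\cite{bw}. These results rest on the local geometry of a finite-dimensional space,
and \eqref{eqfinite} degenerates as $d\to\infty$.

In high or infinite dimension, precise information is available for kernels of
product form, and in particular for the Gaussian kernel under a Gaussian measure;
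see Khartov and Limar \cite{kl} and Shi, Yang and Zhou \cite[Appendix~D]{syz}.
Ebner et al.\ \cite{eehor} determined the spectrum of the finite-rank perturbation
of this kernel that arises in the BHEP test on $\mathbb R^d$. The kernels
$K_\alpha$ are not of product form. They are mixtures of Gaussian kernels whose
operators do not commute, and we know of no earlier asymptotic formula for their
eigenvalues under Wiener measure, even for $\alpha=1$.

We obtain three results for data with independent principal component scores,
whose standard deviations $\sigma_j$ are regularly varying with index $-\beta$,
and for changes of measure of such data. The first is the Weyl law
\begin{equation}\label{eqmain}
\lambda_\ell\sim\frac{\beta}{\ell\log\ell}.
\end{equation}
In terms of \eqref{eqfinite}, the $\ell$th weight behaves as if the data had
dimension $(\log\ell)/\beta$. The second is the exact asymptotics of
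$\lambda_\ell(\alpha)$ for $0<\alpha<2$. It shows that $\alpha=0$ is the only
exponent for which the law of the scores drops out. The third is an expansion of
$\lambda_1+\cdots+\lambda_n$ with error $o(1)$, which determines the lower tail
of $W$.

The proof starts from an idea of Lifshits and Tulyakova \cite{lt}, developed
further in \cite{ser,kl}. If an eigenvalue of a tensor product is drawn with
probability proportional to its size, then its logarithm is a sum of independent
random variables. For a mixture of tensor products, this locates the eigenvalues
only up to a factor that tends to infinity. We remove this factor by showing that
a few coordinates split off from the relevant part of the mixture as a common
tensor factor, which smooths the spectrum of the remaining ones.

Section~\ref{secgauss} states the assumptions and collects properties of Gaussian
kernel operators. The Weyl law is proved in Section~\ref{secweyl}, and the lower
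tail of $W$ is derived in Section~\ref{sectail}. Section~\ref{secex} evaluates the
constants in examples, and Section~\ref{secopen} lists some questions that remain.

\section{Gaussian kernel operators in Hilbert spaces}\label{secgauss}

Let $(e_j)$ be an orthonormal sequence in $\mathbb H$, let $x_0\in\mathbb H$, and
let $P_*$ be the distribution of $x_0+\sum_{j\ge1}\sigma_j\xi_je_j$. Our standing
assumptions are as follows.
\begin{enumerate}[label=(A\arabic*)]
\item The $\xi_j$ are independent with a common law $\mu$ of mean $0$ and
variance $1$.
\item The sequence $\sigma_1\ge\sigma_2\ge\cdots>0$ is regularly varying with
index $-\beta$, where $\beta>1/2$.
\item $P$ has a density $f^2$ with respect to $P_*$, where $f\ge0$ and
$f\in L^p(P_*)$ for all $p<\infty$.
\end{enumerate}
Under $P$, the scores may thus be dependent. We may assume $x_0=0$, and we identify
$L^2(P_*)$ with $L^2(\mu^{\mathbb N})$. The norm of $L^p(P_*)$ is $\|\cdot\|_p$,
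and functions act as multiplication operators. The trace norm and the
Hilbert--Schmidt norm are $\|\cdot\|_{\rm tr}$ and $\|\cdot\|_{\rm HS}$. Positive
constants $c,C$ may change from line to line. Put
\[
\nu(s)=\#\{j:s\sigma_j\ge1\}.
\]
Then $\nu$ is regularly varying with index $1/\beta$, and
$s\sigma_{\nu(s)}\to1$ as $s\to\infty$. For the facts on regular variation used
below, see \cite[Chapter~1]{bgt}.

Every trace class operator $A$ on an $L^2$ space has a \emph{diagonal}. This is the
integrable function whose integral against each bounded $v$ equals $\tr(vA)$, and
its $L^1$ norm is at most $\|A\|_{\rm tr}$. If $A\ge0$ has positive eigenvalues
$a_k$ with orthonormal eigenfunctions $\phi_k$, we define measures on $\mathbb R$ by
\[
m_A=\sum_ka_k\,\delta_{-\log a_k},\qquad
m_A^x=\sum_ka_k|\phi_k(x)|^2\,\delta_{-\log a_k}.
\]
Thus $m_A$ is the average of $m_A^x$ over $x$, and both constructions turn tensor
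products into convolutions. We also put $A^{[y]}=A\,{\bf 1}\{A\ge\E^{-y}\}$. This
operator has rank at most $\E^y\tr A$, and its diagonal is
$x\mapsto m_A^x((-\infty,y])$. An $L^p$ norm of an expression involving $m_A^x$
always refers to the variable $x$.

For $s>0$, let $G_s$ be the operator on $L^2(P_*)$ with kernel
$\exp(-s^2\|x-y\|^2)$. Let $G_s^I$ be its analogue for the coordinates in a set
$I\subset\mathbb N$, so that $G_s=G_s^I\otimes G_s^{\mathbb N\setminus I}$. We have
$G_s^{\{j\}}=g_{s\sigma_j}$, where $g_r$ is the operator on $L^2(\mu)$ with kernel
$\exp(-r^2(x-y)^2)$.

If $\mathcal W$ is an isonormal Gaussian process on $\mathbb H$, then
$G_s=V_s^*V_s$, where $V_s$ has the kernel $\exp(\ii\sqrt2\,s\mathcal W(x))$. Hence
$G_s\ge0$ has diagonal $1$, and $m_{G_s}$ and almost all $m_{G_s}^x$ are probability
measures. For $v\in L^2(P_*)$, the kernel $v(x)\exp(\ii\sqrt2\,s\mathcal W(x))$ has
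Hilbert--Schmidt norm $\|v\|_2$. Moreover, $\|V_s-V_{s'}\|_{\rm HS}\le C|s-s'|$.
For real $v,v'\in L^2(P_*)$, it follows that
\begin{equation}\label{eqlip}
\|G_s-G_{s'}\|_{\rm tr}\le C|s-s'|,\qquad
\|vG_sv-v'G_sv'\|_{\rm tr}\le(\|v\|_2+\|v'\|_2)\|v-v'\|_2 .
\end{equation}
The same statements hold for $G_s^I$ and $g_r$. If $I$ is finite, the quadratic form
of $G_s^I$ is the integral of a nonnegative function, not depending on $s$, against
the density $(4\pi s^2)^{-|I|/2}\exp(-|\omega|^2/(4s^2))$. Consequently,
\begin{equation}\label{eqmono}
s^{|I|}G_s^I\quad\text{is nondecreasing in $s$ in the operator order.}
\end{equation}

The first proposition is an operator form of the Frullani representation used in
\cite{hjg}. Write $R=\|X-X'\|$, and let $\Pi$ be the orthogonal projection of
$L^2(P_*)$ onto $\{f\}^\perp$.

\begin{proposition}\label{proprep}
We have $\BE R^p<\infty$ for all real $p<2$. For $0\le\alpha<2$, the operator
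$T_\alpha$ has the same nonzero eigenvalues as
\begin{equation}\label{eqrep}
\frac1{\Gamma(1-\alpha/2)}\int_0^\infty\Pi fG_sf\Pi\,\frac{\D s}{s^{1+\alpha}},
\end{equation}
and the integral converges absolutely in Hilbert--Schmidt norm.
\end{proposition}

\begin{proof}
Positive moments of order less than $2$ are finite by (A3) and H\"older's
inequality. Under $P_*\otimes P_*$, the mean of $\E^{-s^2R^2}$ is at most
$(\BE\E^{-(\xi_1-\xi_2)^2})^{\nu(s)}$. By the Cauchy--Schwarz inequality, under
$P\otimes P$,
\begin{equation}\label{eqlaplace}
\BE\E^{-s^2R^2}\le C\E^{-c\nu(s)} .
\end{equation}
This gives all negative moments. It also gives convergence of \eqref{eqrep} at
infinity, since $\|fG_sf\|_{\rm HS}^2=\BE\E^{-2s^2R^2}$. Convergence at zero
follows from
\begin{equation}\label{eqtrace}
\tr(\Pi fG_sf\Pi)=1-\BE\E^{-s^2R^2}\le s^p\,\BE R^p,\qquad\alpha<p<2 .
\end{equation}
Finally,
\[
\rho_\alpha(r)=\frac1{\Gamma(1-\alpha/2)}
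\int_0^\infty\bigl(\E^{-s^2}-\E^{-s^2r^2}\bigr)\frac{\D s}{s^{1+\alpha}},
\]
and the integrand has constant sign for fixed $r$. By Fubini's theorem, $K_\alpha$ is
the corresponding mixture of doubly centred Gaussian kernels. The isometry
$v\mapsto fv$ from $L^2(P)$ into $L^2(P_*)$ carries it to \eqref{eqrep}.
\end{proof}

From now on, $T_\alpha$ denotes the operator \eqref{eqrep}. Let $Y(r)$ and $S_s$ be
nonnegative random variables with laws $m_{g_r}$ and $m_{G_s}$, and put
\begin{equation}\label{eqkappa}
h(r)=\BE Y(r)=-\tr(g_r\log g_r),\qquad H(s)=\BE S_s,\qquad
\kappa=\int_0^\infty h(x^{-\beta})\,\D x .
\end{equation}
The functions $h$ and $H$ are von Neumann entropies of kernel operators, in the sense
of Bach \cite{bach}. Fix $\theta\in(0,1/2)$ such that $p_0=2(1-\theta)>1/\beta$.

\begin{proposition}\label{propentropy}
Let $k\ge1$ be an integer.
\begin{enumerate}[label=\rm(\alph*)]
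\item $\BE\E^{\theta Y(r)}\le1+Cr^{p_0}$ and
$\BE Y(r)^k\le C_k\min\{r^{p_0},(1+\log^+r)^k\}$ for all $r>0$, with constants that
do not depend on $\mu$.
\item $S_s$ is distributed as a sum of independent copies of the variables
$Y(s\sigma_j)$, $j\ge1$.
\item $0<\kappa<\infty$, and there is $\tau>0$ such that $H(s)\sim\kappa\nu(s)$ and
$\Var S_s\sim\tau^2H(s)$ as $s\to\infty$. For all $s>0$,
\[
\sum_j\BE Y(s\sigma_j)^k\le C_k(1+H(s)),\qquad
\BE|S_s-H(s)|^{2k}\le C_k(1+H(s))^k .
\]
\item The function $z\mapsto H(\sqrt z)$ is concave and strictly increasing, and the
right derivative of $H$ satisfies $sH'(s)/H(s)\to1/\beta$ as $s\to\infty$.
\end{enumerate}
\end{proposition}

\begin{proof}
(a) The kernel of $g_r$ equals $\sum_{i\ge0}b_i(x)b_i(y)$, where
$b_i(x)=\E^{-r^2x^2}(\sqrt2\,rx)^i/\sqrt{i!}$. Let $a_0\ge a_1\ge\cdots$ be the
eigenvalues of $g_r$. Since $g_r$ dominates the sum of the first $n$ terms and has
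trace one, $\sum_{i\ge n}a_i\le\sum_{i\ge n}\int b_i^2\,\D\mu$. The numbers
$b_i(x)^2$ are Poisson probabilities with mean $2r^2x^2$, so summation over $n\ge1$
gives
\begin{equation}\label{eqmean}
\sum_iia_i\le2r^2 .
\end{equation}
By H\"older's inequality,
\[
\BE\E^{\theta Y(r)}=\sum_ia_i^{1-\theta}
\le1+(2r^2)^{1-\theta}\Bigl(\sum_{i\ge1}i^{-(1-\theta)/\theta}\Bigr)^\theta .
\]
The moment bounds follow from $y^k\le C_k(\E^{\theta y}-1)$ and from
$\PP(Y(r)>y)\le(1+Cr^{p_0})\E^{-\theta y}$.

(b) For each $n$, $m_{G_s}$ is the convolution of the laws of
$Y(s\sigma_1),\dots,Y(s\sigma_n)$ with $m_A$, where $A=G_s^{\{n+1,n+2,\dots\}}$. The
largest eigenvalue of $A$ is at least $\langle A1,1\rangle$, which tends to one.
Hence $m_A\to\delta_0$ weakly as $n\to\infty$.

(c) By \eqref{eqlip} and (a), all moments of $Y(r)$ are continuous in $r$. If $F(r)$
is one of them, or the variance of $Y(r)$, then
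\[
\frac1{\nu(s)}\sum_jF(s\sigma_j)
=\int_0^\infty F\bigl(s\sigma_{\lceil x\nu(s)\rceil}\bigr)\,\D x
\longrightarrow\int_0^\infty F(x^{-\beta})\,\D x<\infty .
\]
Indeed, the argument of $F$ tends to $x^{-\beta}$. By Potter's bounds it is at most
$C_\varepsilon\max(x^{-\beta-\varepsilon},x^{-\beta+\varepsilon})$, so (a) and
$\beta p_0>1$ justify dominated convergence. We have $a_1>0$, because
$\tr g_r^2=\BE\E^{-2r^2(\xi_1-\xi_2)^2}<1$, and \eqref{eqmean} shows that $a_0>a_1$
for small $r$. The limits for the mean and the variance are therefore positive. For
bounded $s$, the sums of moments are bounded by (a). The last assertion now follows
from Rosenthal's inequality.

(d) We adapt the argument of Kaimanovich and Vershik \cite{kv} for the entropy of a
random walk. Write $A_z=g_{\sqrt z}$, and let $U_\omega$ be multiplication by
$\E^{\ii\omega x}$. For $\omega\sim{\rm N}(0,2b)$, the map
$\mathcal N_b(A)=\BE\,U_\omega AU_\omega^*$ sends $A_z$ to $A_{z+b}$. All entropies
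being finite, the relative entropy $D(A\|B)=\tr A(\log A-\log B)$ satisfies
\[
h(\sqrt{z+b})-h(\sqrt z)=\BE\,D\bigl(U_\omega A_zU_\omega^*\,\big\|\,A_{z+b}\bigr).
\]
By Lindblad's theorem \cite{lin}, $D$ does not increase when a trace-preserving
completely positive map is applied to both arguments. The map $\mathcal N_{b'}$ is of
this kind and commutes with conjugation by $U_\omega$. Applying it replaces $z$ by
$z+b'$. The increments of the continuous function $h(\sqrt z)$ are thus nonincreasing
in $z$, and so it is concave. The same holds for
$H(\sqrt z)=\sum_jh(\sigma_j\sqrt z)$, which tends to infinity and is therefore
strictly increasing. It is regularly varying with index $1/(2\beta)$ by (c), and the
monotone density theorem \cite[Theorem~1.7.2]{bgt} gives the asserted limit.
\end{proof}

The spectrum of a single $g_r$ may be a geometric sequence, so that $Y(r)$ has a
lattice distribution. The next result shows that different coordinates destroy this
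periodicity, whatever $\mu$ is. A hat denotes the Fourier transform,
$\widehat m(\omega)=\int\E^{\ii\omega y}\,m(\D y)$.

\begin{proposition}\label{proplattice}
There are distinct $r_1,r_2>0$ with the following property. For each $\Theta>0$
there are $\varepsilon,c>0$ such that
\[
\bigl\|\widehat m^{\,x}_{G_s^I}(\omega)\bigr\|_2\le\E^{-cn\omega^2},
\qquad|\omega|\le\Theta,
\]
whenever $I$ contains, for both $i=1$ and $i=2$, at least $n$ indices $j$ with
$|s\sigma_j-r_i|\le\varepsilon$.
\end{proposition}

\begin{proof}
The kernel of $g_r$ is strictly positive. By the Perron--Frobenius--Jentzsch theorem,
$a_0$ is simple and has a strictly positive eigenfunction $\phi_0$. The function
$\Delta(r)=\log(a_0/a_1)$ is thus positive and continuous, and it tends to infinity as
$r\downarrow0$ by \eqref{eqmean}. Choose $r_1,r_2$ with $\Delta(r_1)/\Delta(r_2)$
irrational. Keeping only the pair of indices $0,1$ in the expansion of
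$1-|\widehat m_{g_r}^{\,x}(\omega)|^2$, we get
\[
\bigl\|\widehat m^{\,x}_{g_r}(\omega)\bigr\|_2^2
\le1-b(r)\bigl(1-\cos(\omega\Delta(r))\bigr),\qquad
b(r)=2a_0a_1\int\phi_0^2\phi_1^2\,\D\mu .
\]
The number $b(r)$ is bounded away from zero on compact subsets of $(0,\infty)$. To see
this, take a convergent sequence of values of $r$. Since
$\phi_i=a_i^{-1}g_r\phi_i$, compactness and \eqref{eqlip} give a subsequence along
which $\phi_0$ and $\phi_1$ converge in $L^2(\mu)$ to normalized eigenfunctions of the
limit operator. The first limit is strictly positive, and Fatou's lemma applies.

Next, $\omega^{-2}\{2-\cos(\omega\Delta(r))-\cos(\omega\Delta(r'))\}$ extends
continuously to $\omega=0$. It is positive on $[-\Theta,\Theta]$ when
$(r,r')=(r_1,r_2)$, and hence uniformly positive when $(r,r')$ is close to
$(r_1,r_2)$. It remains to multiply the bounds over $n$ disjoint pairs of independent
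coordinates. The other coordinates contribute a factor of modulus at most one.
\end{proof}

The last tool compares the spectrum of a mixture with the spectra of its components.
It is a quantitative, trace norm version of a principle familiar from the theory of
mixed information sources; see Han \cite{han} and, for operators, Bowen and Datta
\cite{bd}.

\begin{proposition}\label{propmix}
Let $B_1,\dots,B_M$ be nonnegative operators of trace one, let $0<\eta\le1/M$, and put
$B=\eta\sum_iB_i$. For $y\in\mathbb R$ and $\delta>0$,
\[
\Bigl\|B^{[y]}-\eta\sum_iB_i^{[y]}\Bigr\|_{\rm tr}
\le2\eta\sum_im_{B_i}([y-\delta,y+\delta])+2\eta^{-1/2}\E^{-\delta/2}.
\]
\end{proposition}

\begin{proof}
The projection $E={\bf 1}\{B\ge\E^{-y}\}$ has rank at most $\E^y$, and
$B^{[y]}=\eta\sum_iB_iE$. Write $B_i=B_i^++B_i^0+B_i^-$, according as the eigenvalues
lie above, in, or below $[\E^{-y-\delta},\E^{-y+\delta}]$. Then
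\[
B_iE-B_i^{[y]}=B_i^0E-(B_i^{[y]}-B_i^+)+B_i^-E-B_i^+(1-E).
\]
The first two terms each have trace norm at most
$\tr B_i^0=m_{B_i}([y-\delta,y+\delta])$, and the third has trace norm at most
$\E^{-\delta}$. Since $B_i\le B/\eta$, the operator norm of $B_i^{1/2}(1-E)$ is at most
$(\eta\E^y)^{-1/2}$. Moreover, $B_i^+=(B_i^+)^{1/2}B_i^{1/2}$ and
$\tr(B_i^+)^{1/2}\le\E^{(y-\delta)/2}$. The fourth term therefore has trace norm at
most $\eta^{-1/2}\E^{-\delta/2}$. Summation over $i$ completes the proof.
\end{proof}

\section{Asymptotics of the eigenvalues}\label{secweyl}

We can now state the main result, with $\kappa$ as in \eqref{eqkappa}.

\begin{theorem}\label{thmweyl}
Assume {\rm(A1)--(A3)}. As $\ell\to\infty$,
\[
\lambda_\ell\sim\frac{\beta}{\ell\log\ell}.
\]
More generally, for each $\alpha\in[0,2)$,
\begin{equation}\label{eqalpha}
\lambda_\ell(\alpha)\sim\frac{\beta\,\kappa^{\alpha\beta}}{\Gamma(1-\alpha/2)}\cdot
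\frac{\sigma_{\lceil\log\ell\rceil}^{\,\alpha}}{\ell\log\ell}.
\end{equation}
\end{theorem}

The proof takes up this section. All limits are for $t\to\infty$. Define $s_t$ by
$H(s_t)=t$. By Proposition~\ref{propentropy}, $\nu(s_t)\sim t/\kappa$, and so
\begin{equation}\label{eqst}
1/s_t\sim\kappa^\beta\sigma_{\lceil t\rceil}.
\end{equation}
In particular, $s_t$ is regularly varying with index $\beta$. We shall count the
eigenvalues of size about $\E^{-t}$ of
\begin{equation}\label{eqTt}
\widetilde T_t=\Gamma(1-\alpha/2)\,s_t^\alpha\,T_\alpha
=\int_{-\infty}^\infty\Pi fG_{s_t\E^u}f\Pi\,\E^{-\alpha u}\,\D u .
\end{equation}

Let $N(\lambda;A)$ be the number of eigenvalues of a compact self-adjoint operator $A$
that exceed $\lambda>0$. It is monotone in $A$ and satisfies Weyl's inequality
\begin{equation}\label{eqweylineq}
N(\lambda+\lambda';A+A')\le N(\lambda;A)+N(\lambda';A').
\end{equation}
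A family $(A_t)$ of such operators is called \emph{negligible} if
$N(a\E^{-t};\pm A_t)=o(\E^t/t)$ for each $a>0$. A sum of two negligible families is
negligible. It suffices that $A_t$ has rank $o(\E^t/t)$, or trace norm $o(1/t)$, or
operator norm $o(\E^{-t})$. We use the parameters
\[
w=t^{-2/5},\qquad n_t=\lfloor t^{1/3}\rfloor,\qquad L=t^{1/8},\qquad q=41/40 .
\]

\subsection{Reduction to a short range of bandwidths}

Put $f_t=\min(f,t)$. By (A3), $\|f-f_t\|_2\le C_kt^{-k}$ for every $k$. For a constant
$M\ge1$, put
\[
\eta=w/\lceil t^M\rceil,\qquad s(u)=s_t\exp\bigl(\eta\lfloor u/\eta\rfloor\bigr).
\]

\begin{proposition}\label{propwindow}
If $M$ is large enough, the following statements hold.
\begin{enumerate}[label=\rm(\alph*)]
\item The part $u<-w$ of the integral \eqref{eqTt} is the sum of an operator of rank
$o(\E^t/t)$ and an operator of trace norm $o(1/t)$.
\item The part $u>w$ is the sum of an operator of norm $o(\E^{-t})$ and an operator of
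trace norm $o(1/t)$.
\item The difference between $\widetilde T_t$ and
$f_t\bigl(\int_{-w}^wG_{s(u)}\E^{-\alpha u}\,\D u\bigr)f_t$ is negligible.
\end{enumerate}
\end{proposition}

\begin{proof}
By \eqref{eqtrace} and the polynomial growth of $s_t$, there is a constant $M_1$ such
that the part $u<-U$, where $U=M_1\log t$, has trace $o(1/t)$. On $[-U,w]$, replace
$fG_{s_t\E^u}f$ by $f_tG_{s(u)}f_t$. By \eqref{eqlip}, the total error in trace norm is
at most
\[
CU\E^{\alpha U}\bigl(\|f-f_t\|_2+t^2s_t\eta\bigr),
\]
which is $o(1/t)$ if $M$ is large.

(a) By Proposition~\ref{propentropy}(d), $H(s)\le t-ct^{3/5}$ for
$s\le s_t\E^{-w}$. Put $y=t-t^{11/20}$. Markov's inequality and
Proposition~\ref{propentropy}(c) show that, uniformly in these $s$,
\[
\tr\bigl(G_s-G_s^{[y]}\bigr)=\PP(S_s>y)\le C_kt^{-k}\qquad\text{for every }k .
\]
We may therefore replace $G_{s(u)}$ by $G_{s(u)}^{[y]}$ on $[-U,-w)$, at a cost of
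$o(1/t)$ in trace norm. As $s(u)$ takes only polynomially many values there, the
resulting operator has rank at most $t^C\E^y=o(\E^t/t)$.

(b) For $u>w$, write $s=s_t\E^u$ and $\zeta=H(s)$. By
Proposition~\ref{propentropy}(d), $\zeta\ge t\E^{cu}$, and hence
$\zeta-t\ge cw\zeta\ge c\zeta^{3/5}$. For large $t$, the level $y=\zeta-\zeta^{11/20}$
thus satisfies $y\ge t+\zeta^{11/20}$. As in (a), $\tr G_s^{[y]}\le C_k\zeta^{-k}$ for
every $k$, whereas $G_s-G_s^{[y]}$ has norm at most $\E^{-y}$. Replace $f$ by $f_\zeta$
and use \eqref{eqlip}. This writes $fG_sf$ as the sum of an operator of trace norm at
most $C\zeta^{-2}$ and an operator of norm at most
$\zeta^2\E^{-y}\le C\E^{-t}\zeta^{-2}$. Finally,
$\int_w^\infty\zeta^{-2}\,\D u\le Ct^{-2}$.

(c) Combine the above, and note that omitting the two factors $\Pi$ is a perturbation
of rank at most two.
\end{proof}

We fix such an $M$. With $r_1,r_2$ from Proposition~\ref{proplattice}, let
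\[
I_0=\{1,\dots,n_t\},\qquad
I_i=\{\nu(s_t/r_i)+1,\dots,\nu(s_t/r_i)+n_t\},\quad i=1,2 .
\]
These sets are disjoint for large $t$, and $s_t\sigma_j\to r_i$ uniformly in
$j\in I_i$ for $i=1,2$. Put $I=I_0\cup I_1\cup I_2$, $J=\mathbb N\setminus I$, and
\[
B=\int_{-w}^wG^J_{s(u)}\,\D u,\qquad A_\pm=G^I_{s_t\E^{\pm w}}\otimes B .
\]
From \eqref{eqmono} we obtain
\begin{equation}\label{eqsandwich}
\E^{-\varepsilon_t}A_-\le\int_{-w}^wG_{s(u)}\E^{-\alpha u}\,\D u
\le\E^{\varepsilon_t}A_+,\qquad\varepsilon_t=(6n_t+2)w\to0 .
\end{equation}
The coordinates in $I$ have now been separated from the mixture. We shall determine
$m_B$ at resolution $L$. This suffices, because the factor $G^I$ smooths the spectrum
on the larger scale $\sqrt{n_t}$.

\subsection{The spectrum on an intermediate scale}

Fix a real even Schwartz function $\chi$ with
${\bf 1}_{[-1,1]}\le\widehat\chi\le{\bf 1}_{[-2,2]}$, and put
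$\chi_L(y)=\chi(y/L)/L$.

\begin{proposition}\label{propmeso}
We have $t\,(\chi_L*m_B)(y)\to\beta$, uniformly in $|y-t|\le\sqrt t$. Moreover, for
large $t$,
\begin{equation}\label{eqLq}
\sup_{y\in\mathbb R}\|(\chi_L*m_B^x)(y)\|_q\le C/t .
\end{equation}
\end{proposition}

\begin{proof}
For $|u|\le w$, write $m_u$ and $m_u^x$ for the measures associated with
$G^J_{s(u)}$, and put $\zeta(u)=H(s_t\E^u)$. By Proposition~\ref{propentropy}(a),
deleting the coordinates in $I$ changes the mean and the variance of $S_{s(u)}$ by
$O(n_t\log^2t)$. Thus $m_u$ has mean $\zeta(u)+o(\sqrt t)$ and variance
$(\tau^2+o(1))t$, uniformly in $u$. Let $\varphi_u$ be the normal density with the same
mean and variance. Proposition~\ref{propentropy}(b),(c) and the Berry--Esseen
inequality give
\begin{equation}\label{eqBE}
\sup_y\Bigl|m_u((-\infty,y])-\int_{-\infty}^y\varphi_u(z)\,\D z\Bigr|\le Ct^{-1/2}.
\end{equation}

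Put $\bar\varphi=\int_{-w}^w\varphi_u\,\D u$. By Proposition~\ref{propentropy}(d), the
substitution $\zeta=\zeta(u)$ has $\D u=(\beta+o(1))\,\D\zeta/t$, and its range
contains $[t-ct^{3/5},t+ct^{3/5}]$. We also have
$\varphi_u(y)\le Ct^{-1/2}\exp(-c(y-\zeta)^2/t)$. Dominated convergence in the variable
$(\zeta-y)/\sqrt t$ shows that
\begin{equation}\label{eqphibar}
\sup_y\bar\varphi(y)\le C/t,\qquad
t\bar\varphi(y)\to\beta\quad\text{uniformly in }|y-t|\le2\sqrt t .
\end{equation}

Since $s(u)$ is a step function, Proposition~\ref{propmix} applies to $B$. Take
$\delta=\log(t^2/\eta)=O(\log t)$. By \eqref{eqBE} and \eqref{eqphibar}, for all $y$,
\[
\Bigl\|B^{[y]}-\int_{-w}^w\bigl(G^J_{s(u)}\bigr)^{[y]}\,\D u\Bigr\|_{\rm tr}
\le C\Bigl(\frac\delta t+\frac w{\sqrt t}+\frac1t\Bigr)\le Ct^{-9/10}.
\]
The diagonal of the operator on the left is the distribution function of
$m_B^x-\int_{-w}^wm_u^x\,\D u$ at $y$. Let $Q(x,y)$ be the convolution of this signed
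measure with $\chi_L$, evaluated at $y$. Integration by parts and
$\int|\chi_L'|=C/L$ yield
\begin{equation}\label{eqQ}
\|Q(\cdot,y)\|_1\le Ct^{-9/10}/L=Ct^{-q}.
\end{equation}
In the same way, \eqref{eqBE} gives $|\chi_L*m_u-\chi_L*\varphi_u|\le C/(L\sqrt t)$.
Hence $\chi_L*m_B=\chi_L*\bar\varphi+O(t^{-q})$. As $\int\chi=1$ and $L=o(\sqrt t)$,
the first assertion follows from \eqref{eqphibar}.

Since $|Q|\le C$, \eqref{eqQ} implies $\|Q(\cdot,y)\|_q\le C/t$. To prove
\eqref{eqLq}, it remains to bound $D_u(x)=(\chi_L*m_u^x)(y)$. For fixed
$\varepsilon>0$ and $i=1,2$, the set $J$ contains at least $ct$ indices with
$|s(u)\sigma_j-r_i|\le\varepsilon$. By Fourier inversion and
Proposition~\ref{proplattice},
\[
\|D_u\|_2\le\int_{-2}^2\E^{-ct\omega^2}\,\D\omega\le Ct^{-1/2}.
\]
On the other hand, \eqref{eqBE} and the rapid decay of $\chi$ give
\[
\|D_u\|_1\le(|\chi_L|*m_u)(y)
\le Ct^{-1/2}\Bigl\{\Bigl(1+\frac{(y-\zeta(u))^2}t\Bigr)^{-1}+\frac1L\Bigr\}.
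\]
By H\"older's inequality, $\|D_u\|_q\le\|D_u\|_1^{39/41}\|D_u\|_2^{2/41}$.
Substituting $\zeta=\zeta(u)$ again, we conclude that
\[
\int_{-w}^w\|D_u\|_q\,\D u\le Ct^{-1/2}\bigl(t^{-1/2}+wL^{-39/41}\bigr)\le C/t .
\qedhere
\]
\end{proof}

\subsection{The spectrum on the unit scale}

Part (a) of the next proposition gives the Weyl law for weights that depend on
finitely many scores. Part (b) allows us to pass to general weights.

\begin{proposition}\label{propmicro}
Let $A$ be either $A_+$ or $A_-$.
\begin{enumerate}[label=\rm(\alph*)]
\item If $v$ is a fixed bounded real function of finitely many coordinates, then
\[
t\E^{-t}N(a\E^{-t};vAv)\to\beta\|v\|_2^2/a\qquad\text{for each }a>0 .
\]
\item There are $C$ and $t_0$ such that
$N(\lambda;vAv)\le C\|v\|_{123}^2/(\lambda t)$ for all $t\ge t_0$, all $\lambda>0$ and
all bounded real functions $v$.
\end{enumerate}
\end{proposition}

\begin{proof}
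Write $A=G^I\otimes B$. Let $\psi$ be a continuous integrable function whose Fourier
transform is supported in $[-\Theta,\Theta]$. For every finite measure $m$, Fourier
inversion gives
\begin{equation}\label{eqband}
\sup_y|(\psi*m)(y)-(\psi*\chi_L*m)(y)|
\le C_\psi\int_{1/L\le|\omega|\le\Theta}|\widehat m(\omega)|\,\D\omega .
\end{equation}
On this range of $\omega$, the bound that Proposition~\ref{proplattice} provides for
the coordinates in $I_1\cup I_2$ is at most
$\exp(-cn_t/L^2)\le\exp(-c't^{1/12})=o(1/t)$.

(a) For large $t$, the function $v$ depends only on coordinates in $I_0$. Then
$m_{vAv}=m'*m_B$, where $m'=m_{vG^Iv}$ has total mass $\|v\|_2^2$ and contains the
measure of the coordinates in $I_1\cup I_2$ as a convolution factor. By
\eqref{eqband},
\[
(\psi*m_{vAv})(t)=(\psi*m'*\chi_L*m_B)(t)+o(1/t).
\]
The eigenvalues of $vG^Iv$ are at most $\|v\|_\infty^2$ times those of $G^I$. Hence
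$m'$ is supported in $[-C,\infty)$, and Proposition~\ref{propentropy}(a) gives
\[
\int\E^{\theta y}\,m'(\D y)=\tr(vG^Iv)^{1-\theta}
\le C\tr(G^I)^{1-\theta}\le\exp(Cn_t\log t).
\]
The mass of $m'$ outside $[-\sqrt t/2,\sqrt t/2]$ therefore tends to zero. We apply
Proposition~\ref{propmeso}, noting that \eqref{eqLq} implies $|\chi_L*m_B|\le C/t$
everywhere, and obtain
\begin{equation}\label{eqpsi}
\int\psi\,\D\widetilde m_t\longrightarrow\beta\|v\|_2^2\int\psi(z)\,\D z,
\end{equation}
where $\widetilde m_t$ is the image of $t\,m_{vAv}$ under $y\mapsto t-y$.

We finish with a device from the theory of local limit theorems
\cite[Chapter~10]{bre}. The integrable function
\[
\psi_0(z)=\frac{\sin^2z}{z^2}+\frac{\sin^2(z+1)}{(z+1)^2}\ge\frac c{1+z^2}
\]
has a compactly supported Fourier transform, and so does
$\psi_0(z)\E^{\ii\omega z}$ for each $\omega$. By \eqref{eqpsi} and L\'evy's
continuity theorem, the finite measures $\psi_0\,\D\widetilde m_t$ converge weakly to
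$\beta\|v\|_2^2\,\psi_0(z)\,\D z$. The function
$\E^{-z}{\bf 1}\{z>\log a\}/\psi_0(z)$ is bounded and has a single discontinuity. Thus
\[
t\E^{-t}N(a\E^{-t};vAv)=\int_{(\log a,\infty)}\E^{-z}\,\widetilde m_t(\D z)
\longrightarrow\beta\|v\|_2^2/a .
\]

(b) Apply \eqref{eqband} to $\psi_0$ and to $m_A^x=m_{G^I}^{x_I}*m_B^{x_J}$, where
$x=(x_I,x_J)$. The right-hand side has $L^2$ norm $o(1/t)$. For fixed $x_I$, the first
convolution factor is a probability measure. By Minkowski's inequality and
\eqref{eqLq}, $(\psi_0*\chi_L*m_A^x)(y)$ thus has $L^q$ norm at most $C/t$. Since
$\psi_0\ge c$ on $[-1,1]$, it follows that
\begin{equation}\label{eqslice}
\sup_y\|m_A^x([y,y+1))\|_q\le C/t .
\end{equation}

We now use a splitting in the manner of Cwikel \cite{cw}. By homogeneity, assume
$\|v\|_{123}=1$. For $j\in\mathbb Z$, let $A_j$ be the part of $A$ with eigenvalues in
$(\lambda\E^{-j-1},\lambda\E^{-j}]$. By \eqref{eqslice}, the diagonal of $A_j$ has
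$L^q$ norm at most $C/t$. In particular $\tr A_j\le C/t$, and so
$\sum_{j<0}vA_jv$ has rank at most $C/(\lambda t)$. For $j\ge0$, put
$v_j=v{\bf 1}\{|v|>\E^{j/4}\}$. Then
\[
vA_jv\le2(v-v_j)A_j(v-v_j)+2v_jA_jv_j .
\]
The first term has norm at most $2\lambda\E^{-j/2}$. Since
$v_j^2\le\E^{-j/4}|v|^3$ and the exponent conjugate to $q$ is $41$, the second term has
trace at most $C\E^{-j/4}/t$. Summing over $j\ge0$ and using \eqref{eqweylineq}, we
get $N(7\lambda;vAv)\le C/(\lambda t)$. As $\lambda$ is arbitrary, this proves (b).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thmweyl}]
Let $A=A_\pm$, let $v$ be as in Proposition~\ref{propmicro}(a), and put $v'=f_t-v$.
For $a>0$ and $0<\varepsilon<\min(a,1)$,
\[
(1-\varepsilon)vAv-\frac2\varepsilon\,v'Av'\le f_tAf_t
\le(1+\varepsilon)vAv+\frac2\varepsilon\,v'Av' .
\]
By \eqref{eqweylineq} and Proposition~\ref{propmicro}, all limit points of
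$t\E^{-t}N(a\E^{-t};f_tAf_t)$ lie between
\[
\frac{1-\varepsilon}{a+\varepsilon}\,\beta\|v\|_2^2
-\frac C{\varepsilon^2}\|f-v\|_{123}^2
\qquad\text{and}\qquad
\frac{1+\varepsilon}{a-\varepsilon}\,\beta\|v\|_2^2
+\frac C{\varepsilon^2}\|f-v\|_{123}^2 .
\]
Bounded functions of finitely many coordinates are dense in $L^{123}(P_*)$, and
$\|f\|_2=1$. Letting $v\to f$ and then $\varepsilon\downarrow0$ shows that the limit is
$\beta/a$. By \eqref{eqsandwich}, Proposition~\ref{propwindow}(c) and
\eqref{eqweylineq},
\[
t\E^{-t}N(a\E^{-t};\widetilde T_t)\to\beta/a\qquad\text{for each }a>0 .
\]
Given a large $\ell$, choose $t>1$ with $\beta\E^t/t=\ell$, so that $t\sim\log\ell$.
Taking $a$ slightly larger and slightly smaller than one, we see that
\[
\Gamma(1-\alpha/2)\,s_t^\alpha\,\lambda_\ell(\alpha)\sim\E^{-t}=\frac\beta{\ell t}.
\]
In view of \eqref{eqst}, this is \eqref{eqalpha}.
\end{proof}

The theorem has a direct meaning for the test. If $v$ is bounded, $v\ge-1$ and
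$\int v\,\D P=0$, then the logarithmic energy distance between $P$ and $(1+v)P$ is the
quadratic form of $K_0$ at $v$. Thus $\lambda_\ell$ measures the sensitivity of the
statistic in its $\ell$th principal direction. By \eqref{eqalpha}, the ratio
$\lambda_\ell/\lambda_\ell(\alpha)$ tends to infinity for each $\alpha>0$, but only
like $(\log\ell)^{\alpha\beta+o(1)}$.

\section{The lower tail of the limiting null distribution}\label{sectail}

For $\alpha>0$, the weights $\lambda_\ell(\alpha)$ are summable, and the limiting null
distribution is bounded below. By Theorem~\ref{thmweyl}, this just fails for
$\alpha=0$. The divergence of the series can be described up to $o(1)$. Put
\[
c_P=\BE\log\|X-X'\|+\gamma/2,
\]
where $\gamma$ is Euler's constant.

\begin{theorem}\label{thmsum}
Assume {\rm(A1)--(A3)}. As $n\to\infty$,
\[
\Lambda_n:=\sum_{\ell=1}^n\lambda_\ell
=-\log\sigma_{\lceil\log n\rceil}-\beta\log\kappa+c_P+o(1).
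\]
\end{theorem}

\begin{proof}
Take $\alpha=0$ and $t=\log n$, and let $T'$ be the part $u<-w$ of \eqref{eqTt}. The
sum of the $n$ largest singular values is a norm. It is bounded by the trace norm and
by $n$ times the operator norm. The part $|u|\le w$ of \eqref{eqTt} has trace at most
$2w$, so this norm of $T_0-T'$ is $o(1)$ by Proposition~\ref{propwindow}(b). By
Proposition~\ref{propwindow}(a), the nonnegative operator $T'$ is within $o(1)$ in
trace norm of an operator of rank at most $n$. Hence $\Lambda_n=\tr T'+o(1)$.

Put $b=s_t\E^{-w}$. From \eqref{eqtrace} and the identity
\[
\int_0^z\frac{1-\E^{-y}}y\,\D y=\log z+\gamma+\int_z^\infty\frac{\E^{-y}}y\,\D y
\]
we get
\[
\tr T'=\int_0^b\bigl(1-\BE\E^{-s^2R^2}\bigr)\frac{\D s}s
=\log b+c_P+\int_b^\infty\BE\E^{-s^2R^2}\,\frac{\D s}s .
\]
The last integral tends to zero by \eqref{eqlaplace}. Thus
\begin{equation}\label{eqLambda}
\Lambda_n=\log s_{\log n}+c_P+o(1),
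\end{equation}
and \eqref{eqst} completes the proof.
\end{proof}

\begin{corollary}\label{cortail}
Under {\rm(A1)--(A3)}, the random variable $W$ in \eqref{eqW} satisfies
\[
\log\log\frac1{\PP(W\le-x)}\sim\kappa\,\E^{-c_P/\beta}\,\nu(\E^x),\qquad x\to\infty .
\]
In particular, $x^{-1}\log\log\log\{1/\PP(W\le-x)\}\to1/\beta$.
\end{corollary}

\begin{proof}
Fix $\varepsilon>0$, and put
$n_\pm=\lceil\exp H(\E^{x-c_P\pm2\varepsilon})\rceil$. By \eqref{eqLambda},
$\Lambda_{n_\pm}=x\pm2\varepsilon+o(1)$. Let
$W_n=\sum_{\ell>n}\lambda_\ell(Z_\ell^2-1)$. Theorem~\ref{thmweyl} gives
$\sum_{\ell>n}\lambda_\ell^2=o(1/n)$. Since $\BE\E^{-u(Z_1^2-1)}\le\E^{u^2}$ for
$u\ge0$, Chernoff's bound yields, for large $x$,
\[
\PP(W\le-x)\le\PP(W_{n_-}\le-\varepsilon)
\le\exp\Bigl(-\frac{\varepsilon^2}{4\sum_{\ell>n_-}\lambda_\ell^2}\Bigr)\le\E^{-n_-}.
\]
Conversely, for large $x$ we have $W\le-x$ as soon as $W_{n_+}\le\varepsilon/2$ and
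$Z_\ell^2\le\varepsilon/(2\Lambda_{n_+})$ for all $\ell\le n_+$. By independence and
Chebyshev's inequality,
\[
\PP(W\le-x)\ge\tfrac12\bigl(c/\sqrt x\bigr)^{n_+}\ge\E^{-n_+\log x}.
\]
The double logarithm therefore lies between $\log n_-$ and $\log n_++\log\log x$.
Since $\log n_\pm\sim\kappa\,\E^{(-c_P\pm2\varepsilon)/\beta}\nu(\E^x)$, the assertion
follows on letting $\varepsilon\downarrow0$.
\end{proof}

\section{Examples}\label{secex}

\subsection{Gaussian processes and diffusions}

By the Karhunen--Lo\`eve expansion, Theorem~\ref{thmweyl} applies to every Gaussian
measure whose covariance eigenvalues $\sigma_j^2$ are regularly varying with index less
than $-1$. For instance, fractional Brownian motion in $L^2[0,1]$ with Hurst index
$\mathsf h$ has $\beta=\mathsf h+1/2$ by a theorem of Bronski \cite{bro}, and so
\[
\lambda_\ell\sim\frac{\mathsf h+1/2}{\ell\log\ell}.
\]

For $\mu={\rm N}(0,1)$, the constant $\kappa$ can be computed. By Mehler's formula
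(see \cite[Proposition~4.1]{eehor}), the eigenvalues of $g_r$ are
$(1-\E^{-2y})\E^{-2ky}$, $k\ge0$, for some $y>0$. Comparing with
$\tr g_r^2=(1+8r^2)^{-1/2}$ shows that $1/r=\sqrt8\sinh y$. Moreover,
$h(r)=y\coth y-\log(2\sinh y)$, whose derivative in $y$ is $-y/\sinh^2y$. Integration
by parts in \eqref{eqkappa} gives
\[
\kappa=8^{1/(2\beta)}\int_0^\infty y\,(\sinh y)^{1/\beta-2}\,\D y,
\]
which equals $\pi^2/\sqrt2$ for $\beta=1$.

\begin{corollary}\label{corwiener}
Let $\mathbb H=L^2[0,1]$. Let $X$ be a standard Brownian bridge, or a solution of
$\D X_u=b(u,X)\,\D u+\D B_u$, $X_0=0$, where $(B_u)$ is a standard Brownian motion and
$b$ is a bounded progressively measurable functional of the path. Then, for
$0\le\alpha<2$,
\[
\lambda_\ell(\alpha)\sim\frac{(\pi/\sqrt2)^\alpha}{\Gamma(1-\alpha/2)}\cdot
\frac1{\ell(\log\ell)^{1+\alpha}},
\qquad\text{and}\qquad
\log\log\frac1{\PP(W\le-x)}\sim\frac\pi{\sqrt2}\,\E^{x-c_P}.
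\]
\end{corollary}

\begin{proof}
Both the Brownian motion and the Brownian bridge have $\sigma_j\sim1/(\pi j)$. By
Girsanov's theorem, the law of the solution has a density with respect to Wiener
measure, and all moments of this density are finite because $b$ is bounded. Now apply
Theorem~\ref{thmweyl} and Corollary~\ref{cortail} with $\beta=1$ and
$\kappa=\pi^2/\sqrt2$.
\end{proof}

In particular, the weights of the ordinary energy statistic under Wiener measure
satisfy $\lambda_\ell(1)\sim\sqrt{\pi/2}\,/(\ell\log^2\ell)$.

\subsection{The role of the scores}

For $\alpha>0$, the constant in \eqref{eqalpha} does depend on $\mu$. Let $\mu$ be a
standardized two-point law with an atom of mass $\varepsilon<1/2$. Then $g_r$ has rank
two, and its largest eigenvalue is at least $1-\varepsilon$. Hence $h\to0$ uniformly as
$\varepsilon\downarrow0$. By Proposition~\ref{propentropy}(a) and dominated
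convergence, the positive number $\kappa$ tends to zero, while the covariance operator
stays the same. So $\alpha=0$ is the only exponent in $[0,2)$ for which the leading
term is free of the law of the scores.

Some restriction on the dependence between the scores is needed for
\eqref{eqmain}. Let $U$ be uniform on $[0,1]$, and let
$X(u)={\bf 1}\{U\le u\}-u$. This process has the covariance of the Brownian bridge.
However, $\|X-X'\|^2=|U-U'|$, and \eqref{eqfinite} with $d=1$ gives
$\lambda_\ell\sim1/(2\ell)$.

\section{Remarks and open problems}\label{secopen}

The large parameter in our proofs is $\log\ell$, so convergence in
Theorem~\ref{thmweyl} should be expected to be slow. The theorem does not determine
the leading weights, which govern the upper quantiles of $W$, and it is no substitute
for the permutation procedure of \cite{hjg}. It does give the cost of truncating
\eqref{eqW} after $n$ terms: the variance of the remainder is asymptotic to
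$2\beta^2/(n\log^2n)$.

No effort was made to optimize the integrability in (A3). It would be interesting to
find the weakest condition on the density under which \eqref{eqmain} holds. Forms of
dependence that are singular with respect to product measures, such as diffusions with
a nonconstant diffusion coefficient, are not covered by our argument.

We have also not treated rapidly decreasing sequences $(\sigma_j)$, which correspond to
very smooth curves. Formal differentiation of \eqref{eqLambda} suggests that
$\ell\lambda_\ell\sim1/\{sH'(s)\}$ at the point where $H(s)=\log\ell$. For Gaussian
scores and $\sigma_j=\E^{-bj}$, this leads to the conjecture
$\lambda_\ell\sim\sqrt{b/2}\,/(\ell\sqrt{\log\ell})$, a rate between those in
\eqref{eqfinite} and \eqref{eqmain}.

\end{document}
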